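# A Hahn–Banach Proof of the Dual Characterization of Strong Calmness over Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Wei characterized strong calmness of a closed multifunction between Banach spaces over a closed constraint set, when both satisfy Condition (S), by an inclusion involving the Clarke coderivative and normal cone. We prove their theorem, with its exact modulus formula, from the definitions and the Hahn–Banach theorem. The proof uses no variational principle, no subdifferential calculus and no result on ordinary calmness. Adding Ekeland's principle, we also recover their tangential sufficient condition for calmness of an L-subsmooth multifunction over a subsmooth set.

**Keywords:** strong calmness, Condition (S), Clarke tangent cone, coderivative, Hahn–Banach theorem

**Mathematics Subject Classification** 90C31, 49J52, 49J53

## 1. Introduction

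Calmness bounds how far the solutions of a system can move when its data are perturbed. Let $M:Y\rightrightarrows X$ be a closed multifunction between Banach spaces, let $A\subset X$ be closed, and let $\bar x\in M(\bar y)\cap A$. One calls $M$ *calm at $(\bar y,\bar x)$ over $A$*, with constant $\tau>0$, if
$$d(x,M(\bar y)\cap A)\le\tau\big(\|y-\bar y\|+d(x,A)\big)\tag{1}$$
for all $(y,x)\in\operatorname{gph}(M)$ near $(\bar y,\bar x)$. It is *strongly calm* there if, for all such $(y,x)$,
$$\|x-\bar x\|\le\tau\big(\|y-\bar y\|+d(x,A)\big).\tag{2}$$

Dual criteria for calmness were developed for convex multifunctions in (Zheng & Ng, 2007) and for L-subsmooth ones in (Zheng & Ng, 2009). Nonconvex systems with a constraint set were treated in (He, Yang & Zhang, 2012; Huang, He & Wei, 2014). Continuing this work, Huang and Wei (2015, Theorem 3.2) showed that, under Condition (S) on $M$ and $A$, strong calmness holds exactly when
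$$\eta B_{X^*}\subset D_c^*M^{-1}(\bar x,\bar y)(B_{Y^*})+N_c(A,\bar x)\cap B_{X^*}\tag{3}$$
for some $\eta>0$.

Both halves of their proof go through ordinary calmness. Necessity rests on (Huang, He & Wei, 2014, Proposition 4.1). That result is proved by renorming $X\times Y$, establishing an exact penalty inequality, and applying Clarke's sum rule and subdifferential formulas for distance functions. For sufficiency, they first show that $\bar x$ is an isolated solution. They then invoke a calmness criterion, stated under subsmoothness assumptions, which depends on the approximate projection theorem of (Zheng & Ng, 2008).

Our purpose is to remove both detours. For necessity, we let (2) pass to the tangent cones, where one linear minorant of a sublinear function supplies both multipliers in (3). For sufficiency, we apply (3) to a functional norming $x-\bar x$ and read off (2).

The ingredients have precedents. Huang and Wei (2015) use a norming functional to show that $\bar x$ is isolated. Our observation is that this step gives all of (2) when it is applied to arbitrary points of the graph and not only to solutions. A closely related sufficient condition, without a constraint set, is the Fréchet coderivative criterion of (Cibulka, Dontchev & Kruger, 2018, Section 5). The passage to tangent cones appears for convex systems in (Huang & Wei, 2016). Lemma 3.1 below is a variant of one implication in (Huang & Wei, 2015, Lemma 3.1), which is obtained there from the convex sum rule and is not used for strong calmness. We prove it by the classical device behind sandwich theorems (see Simons, 2008).

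Section 2 fixes the notation. Section 3 proves the characterization of strong calmness and then adapts the argument to calmness. Section 4 contains closing comments.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, $B_{X^*}$ and $B_{Y^*}$ are the closed dual unit balls, and $B(x,\delta)$ is an open ball. The product $Y\times X$ carries the norm $\|y\|+\|x\|$, so its dual unit ball is $B_{Y^*}\times B_{X^*}$.

Let $C$ be a closed subset of a Banach space and $c\in C$. The *Clarke tangent cone* $T_c(C,c)$ consists of the vectors $h$ with the following property: whenever $c_n\to c$ in $C$ and $t_n\to0^+$, there are $h_n\to h$ with $c_n+t_nh_n\in C$. It is a cone containing $0$. It is also closed under addition, as one sees by applying the definition for a second tangent vector at the points $c_n+t_nh_n$. The *Clarke normal cone* is
$$N_c(C,c):=\{c^*:\langle c^*,h\rangle\le0\text{ for all }h\in T_c(C,c)\}.$$

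A multifunction $M:Y\rightrightarrows X$ is *closed* if $\operatorname{gph}(M):=\{(y,x):x\in M(y)\}$ is closed. For $(y,x)\in\operatorname{gph}(M)$, the *Clarke coderivative* of $M^{-1}$ is given by
$$D_c^*M^{-1}(x,y)(y^*):=\{x^*\in X^*:(-y^*,x^*)\in N_c(\operatorname{gph}(M),(y,x))\}.$$

The three regularity notions that we need (see Aussel, Daniilidis & Thibault, 2005; Zheng & Ng, 2009; Huang & Wei, 2015) all concern the inequality
$$\langle c^*,c'-c\rangle\le\varepsilon\|c^*\|\,\|c'-c\|\quad\text{for all }c^*\in N_c(C,c),\ c'\in C\cap B(\bar c,r).\tag{4}$$

(i) $C$ satisfies *Condition (S)* at $\bar c\in C$ if for each $\varepsilon>0$ there is $r>0$ such that (4) holds for $c=\bar c$. A multifunction satisfies Condition (S) at a point if its graph does.

(ii) $C$ is *subsmooth* at $\bar c$ if for each $\varepsilon>0$ there is $r>0$ such that (4) holds for all $c\in C\cap B(\bar c,r)$.

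(iii) $M$ is *L-subsmooth* at $\bar c=(\bar y,\bar x)$ if for each $\varepsilon>0$ there is $r>0$ such that (4) holds for $C=\operatorname{gph}(M)$ and all $c=(\bar y,u)$ with $u\in M(\bar y)\cap B(\bar x,r)$.

We quote two classical results. Only the first is used for strong calmness.

**Lemma 2.1** (Hahn–Banach). *Let $p$ be a real-valued sublinear function on a real vector space $Z$, and let $z\in Z$. Then there is a linear functional $\ell\le p$ with $\ell(z)=p(z)$.*

**Lemma 2.2** (Ekeland, 1974). *Let $S\subset X$ be closed, let $f:S\to[0,+\infty)$ be continuous, and let $s_0\in S$ and $\varepsilon>0$. Then there is $u\in S$ such that $f(u)\le f(s_0)$ and $f(u)\le f(s)+\varepsilon\|s-u\|$ for all $s\in S$.*

## 3. Main Results

In this section $M:Y\rightrightarrows X$ and $A\subset X$ are closed, $\bar y\in Y$, and $\bar x\in S:=M(\bar y)\cap A$. For $u\in S$, let $K(u)$ be the set of all $x^*\in X^*$ for which there exist $y^*\in B_{Y^*}$ and $a^*\in B_{X^*}$ with
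$$(-y^*,\,x^*-a^*)\in N_c(\operatorname{gph}(M),(\bar y,u))\quad\text{and}\quad a^*\in N_c(A,u).\tag{5}$$
By the definition of the coderivative, $K(\bar x)$ is the right-hand side of (3). We start with a test for membership in $K(u)$.

**Lemma 3.1.** *Let $u\in S$ and $x^*\in X^*$. Suppose that*
$$\langle x^*,h\rangle\le\|v\|+\|h-w\|\tag{6}$$
*for all $(v,h)\in T_c(\operatorname{gph}(M),(\bar y,u))$ and $w\in T_c(A,u)$. Then $x^*\in K(u)$.*

*Proof.* For $(y,x)\in Y\times X$, put
$$p(y,x):=\inf\big\{\|y+v\|+\|x+h-w\|-\langle x^*,h\rangle\big\},$$
where $(v,h)$ and $w$ range over the two tangent cones. The choice $(v,h,w)=0$ gives $p(y,x)\le\|y\|+\|x\|$, while (6) gives $p(y,x)\ge-\|y\|-\|x\|$. Both cones are closed under sums and positive multiples, so $p$ is sublinear.

By Lemma 2.1, $p$ has a linear minorant. Being dominated by the norm, this minorant is a pair $(y^*,a^*)\in B_{Y^*}\times B_{X^*}$. For $(v,h)$ and $w$ in the tangent cones,
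$$-\langle y^*,v\rangle+\langle a^*,w-h\rangle\le p(-v,w-h)\le-\langle x^*,h\rangle.$$
Taking $w=0$ gives the first relation in (5), and taking $(v,h)=0$ gives the second. □

We can now prove the characterization of (Huang & Wei, 2015, Theorem 3.2), keeping track of the constants.

**Theorem 3.1.** *Assume Condition (S) for $M$ at $(\bar y,\bar x)$ and for $A$ at $\bar x$. Then strong calmness of $M$ at $(\bar y,\bar x)$ over $A$ is equivalent to the validity of (3) for some $\eta>0$. More precisely, strong calmness with constant $\tau$ implies (3) with $\eta=1/\tau$, and (3) implies strong calmness with every constant $\tau>1/\eta$.*

*Proof.* After a translation, we may assume that $(\bar y,\bar x)=(0,0)$.

*Necessity.* Let $(v,h)\in T_c(\operatorname{gph}(M),(0,0))$ and $w\in T_c(A,0)$. There are $(v_n,h_n)\to(v,h)$ and $w_n\to w$ with $(v_n,h_n)/n\in\operatorname{gph}(M)$ and $w_n/n\in A$. Apply (2) to $(v_n,h_n)/n$, multiply by $n$, and let $n\to\infty$. This gives
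$$\|h\|\le\tau(\|v\|+\|h-w\|).$$
Hence every $x^*$ with $\|x^*\|\le1/\tau$ satisfies (6), and it belongs to $K(0)$ by Lemma 3.1.

*Sufficiency.* Let $0<\varepsilon<\eta/2$. Choose $\delta>0$ so that Condition (S) holds for both $\operatorname{gph}(M)$ and $A$ with tolerance $\varepsilon/(1+\eta)$ and radius $2\delta$. Take $(y,x)\in\operatorname{gph}(M)$ with $\|y\|,\|x\|<\delta$, and take $a\in A$ with $\|x-a\|\le\|x\|$. Then $\|a\|<2\delta$.

By Lemma 2.1, there is $x^*\in\eta B_{X^*}$ with $\langle x^*,x\rangle=\eta\|x\|$. By (3), there are $y^*\in B_{Y^*}$ and $a^*\in B_{X^*}$ satisfying (5) at $u=0$. Both normals in (5) have norm at most $1+\eta$, so
$$\langle x^*-a^*,x\rangle\le\langle y^*,y\rangle+\varepsilon(\|y\|+\|x\|),\qquad\langle a^*,a\rangle\le\varepsilon\|a\|.\tag{7}$$
Since $\|a\|\le\|x\|+\|x-a\|$, it follows that
$$\begin{aligned}\langle x^*,x\rangle&=\langle x^*-a^*,x\rangle+\langle a^*,a\rangle+\langle a^*,x-a\rangle\\&\le(1+\varepsilon)(\|y\|+\|x-a\|)+2\varepsilon\|x\|.\end{aligned}\tag{8}$$
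Because $0\in A$, the infimum of $\|x-a\|$ over the admissible points $a$ is $d(x,A)$. Therefore
$$\|x\|\le\frac{1+\varepsilon}{\eta-2\varepsilon}\big(\|y\|+d(x,A)\big).$$
This is (2), with a constant that tends to $1/\eta$ as $\varepsilon\to0^+$. □

**Remark 3.1.** The two quantitative assertions of the theorem give the modulus formula of (Huang & Wei, 2015, Remark 3.1). Under the same assumptions,
$$\inf\{\tau>0:\text{(2) holds near }(\bar y,\bar x)\}=\frac1{\sup\{\eta>0:\text{(3) holds}\}},$$
where $\inf\emptyset=1/0=+\infty$ and $\sup\emptyset=1/(+\infty)=0$. Condition (S) was used only for sufficiency. Completeness and closedness were not used at all. With the same definitions, Theorem 3.1 therefore holds in normed spaces for any $M$ and $A$ satisfying Condition (S).

The same argument yields the sufficient condition for calmness in (Huang & Wei, 2015, Theorem 3.1). One only has to replace $\bar x$ by an approximate projection of $x$ onto $S$. This step is a tangential form of the approximate projection idea of (Zheng & Ng, 2008); see (Wei, Yao & Zheng, 2014) for convex sets. We include its proof.

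**Theorem 3.2.** *Assume that $M$ is L-subsmooth at $(\bar y,\bar x)$ and that $A$ is subsmooth at $\bar x$. Let $\tau,\delta_0>0$ be such that*
$$d(h,T_c(S,u))\le\tau\big(\|v\|+d(h,T_c(A,u))\big)\tag{9}$$
*for all $u\in S\cap B(\bar x,\delta_0)$ and $(v,h)\in T_c(\operatorname{gph}(M),(\bar y,u))$. Then $M$ is calm at $(\bar y,\bar x)$ over $A$ with every constant greater than $\tau$. In particular, the constant $\frac{(\tau+1)\varepsilon+\tau}{1-(2\tau+1)\varepsilon}$ is admissible whenever $0<\varepsilon<\frac1{2\tau+1}$.*

*Proof.* Again let $(\bar y,\bar x)=(0,0)$. Put $\eta:=1/\tau$ and fix $\varepsilon\in(0,1)$. Choose $\delta\in(0,\delta_0/2)$ so that both subsmoothness assumptions hold with tolerance $\varepsilon/(1+\eta)$ and radius $2\delta$. Take $(y,x)\in\operatorname{gph}(M)$ with $\|y\|,\|x\|<\delta$.

Lemma 2.2, with $f=\|x-\cdot\|$ and $s_0=0$, gives $u\in S$ such that $z:=x-u$ satisfies
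$$\|z\|\le\|x\|\quad\text{and}\quad\|z\|\le\|x-s\|+\varepsilon\|s-u\|\ \text{ for all }s\in S.$$
In particular, $\|u\|<2\delta$. Given $k\in T_c(S,u)$, choose $k_n\to k$ with $u+k_n/n\in S$. By convexity of the norm,
$$\|z\|\le\big\|z-\tfrac1nk_n\big\|+\tfrac\varepsilon n\|k_n\|\le\big(1-\tfrac1n\big)\|z\|+\tfrac1n\|z-k_n\|+\tfrac\varepsilon n\|k_n\|.$$
Rearranging and letting $n\to\infty$, we get
$$\|z\|\le\|z-k\|+\varepsilon\|k\|\le(1+\varepsilon)\|z-k\|+\varepsilon\|z\|.$$
Thus the sublinear function $q:=d(\cdot,T_c(S,u))$ satisfies $q(z)\ge\frac{1-\varepsilon}{1+\varepsilon}\|z\|$.

By Lemma 2.1, there is a linear functional $x^*\le\eta q$ with $\langle x^*,z\rangle=\eta q(z)$. Since $q\le\|\cdot\|$, we have $\|x^*\|\le\eta$. By (9), $x^*$ satisfies (6), so Lemma 3.1 provides $y^*\in B_{Y^*}$ and $a^*\in B_{X^*}$ satisfying (5).

Let $a\in A$ with $\|x-a\|\le\|x\|$. By the choice of $\delta$, the inequalities (7), and hence (8), hold with $x-u$ and $a-u$ in place of $x$ and $a$. Taking the infimum over $a$ gives
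$$\Big(\eta\,\frac{1-\varepsilon}{1+\varepsilon}-2\varepsilon\Big)\|z\|\le(1+\varepsilon)\big(\|y\|+d(x,A)\big).$$
Since $d(x,S)\le\|z\|$, a sufficiently small $\varepsilon$ yields (1) with any prescribed constant greater than $\tau$. □

## 4. Conclusions

Under Condition (S), the dual characterization of strong calmness over a constraint set and its exact modulus follow from two applications of the Hahn–Banach theorem, one in each direction. Ekeland's principle enters only in the criterion for ordinary calmness under subsmoothness assumptions, where it selects the solution at which the same estimate is applied.
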